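# Approximating Sparse Potts Models with Nonlocal Network Flow Data Terms

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider fitting a signal on a graph by one that is sparse and piecewise constant when the error is measured nonlocally. Our data terms are the costs of routing the error through a network whose arcs lie along the graph and have even convex costs. They include transport norms, negative Sobolev norms, and the prediction risk for variables that form a walk-summable Gaussian Markov field on the graph. For a penalty that counts jumps, support and isolated spikes, we show that polynomially many convex programs give a fit within a factor $O(\log(2/\varepsilon))$ of the optimum, provided its error is divided by $1+\varepsilon$ before being charged. The factor does not depend on the graph, the dimension or the conditioning. For costs of growth exponent at most $q$ this is an ordinary $O(\log 2q)$-approximation. Unless P = NP, both logarithms are necessary, as are the evenness of the costs and the locality of the arcs. For quadratic costs and maximum degree $\Delta$, we also approximate within $O(\sqrt\Delta)$ a covariance version of the $(k,s)$ support total variation norm, in which the budgets $s\le k$ hold in expectation.

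**Keywords** Structured sparsity · Potts model · Total variation · Network flows · Approximation algorithms

## 1 Introduction

Images and brain maps are often modelled as having few nonzero entries and few jumps along the edges of a graph. The fused lasso (Tibshirani et al, 2005) relaxes these two counts separately. Belilovsky et al (2015), extending the $k$-support norm of Argyriou et al (2012), relaxed them jointly. Their $(k,s)$ support total variation norm is generated by the vectors with at most $k$ nonzeros, at most $s$ jumps and unit $\ell_2$ norm. They proved that its dual is NP-hard to compute and proposed a tractable surrogate.

The $\ell_2$ norm in that construction is meant to accommodate correlated variables, but it does not see their covariance $\Sigma$. The excess prediction risk of an error $x$ is $x^\top\Sigma x$, which couples distant coordinates and can be arbitrarily ill-conditioned. Imaging uses other nonlocal data terms, such as the $H^{-1}$ norm (Osher et al, 2003), the $G$-norm (Meyer, 2001) and transport distances (Lellmann et al, 2014). We ask whether the counts themselves can be approximately optimized against such terms.

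For separable data terms, the jump-penalized or Potts problem has a 2-approximation (Boykov et al, 2001; Kleinberg and Tardos, 2002). Fan and Guan (2018) used this for denoising, and Xu and Fan (2021) extended it to measurements with a restricted isometry property. Storath et al (2014) treat general operators, without an approximation ratio. In general even the purely sparse problem is inapproximable (Foster et al, 2015); see also Lin et al (2026) on the role of conditioning. Kelner et al (2021) solve sparse regression for ill-conditioned Markov fields of small treewidth, which excludes large grids.

Two cases without jumps and with nonnegative data are classical. Linear costs give metric facility location with equal opening costs, which has a constant approximation ratio (Shmoys et al, 1997). Capacities give simultaneous source location. There Andreev et al (2009) lose, on general undirected graphs, either the logarithm of the total demand in the number of sources or a polylogarithmic factor in the capacities.

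We give one guarantee for all networks with even convex costs whose arcs lie along the graph (Theorem 1). If the error may be divided by $1+\varepsilon$, the sparse Potts problem with spikes can be approximated within $O(\log(2/\varepsilon))$. The version without spikes loses a further factor $\Delta+1$. On grids of fixed dimension this gives constant ratios for transport, $H^{-1}$ and walk-summable covariance data terms. We know of no earlier constant ratio for these Potts problems. For source location it makes both losses constant. Theorem 2 shows that the dependence on $\varepsilon$ is optimal unless P = NP. Theorem 3 gives a convex relaxation in the quadratic case.

The main step constructs a single flow that is nearly optimal on every set of vertices at once, up to the size of the set's boundary. Its cost can then replace the nonlocal data term by a separable one. The construction borrows reweighted $\ell_1$ penalties (Candès et al, 2008), the doubling of two-variable systems (Hochbaum et al, 1993), lattice arguments (Topkis, 1978), greedy covering (Wolsey, 1982), majority colourings (Kreutzer et al, 2017) and fusion moves (Lempitsky et al, 2010).

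## 2 Sparsity and Jumps with a Nonlocal Data Term

We first define the data terms, then localize them, and finally reduce the fitting problem to graph labelling.

### 2.1 Derivation of the Objective

Let $G$ be a connected graph on $V=\{1,\dots,d\}$, $d\ge2$, with $m$ edges, maximum degree $\Delta$ and difference operator $D$. A *network on $G$* is a matrix $B\in\mathbb R^{d\times N}$ together with closed convex costs $\phi_e:\mathbb R\to[0,\infty]$, each vanishing at $0$ but not everywhere, such that

- **(N1)** each column $b_e$, called an *arc*, has one or two nonzero entries;
- **(N2)** if it has two, they lie at adjacent vertices;
- **(N3)** each $\phi_e$ is even.

A *flow* is any $F\in\mathbb R^N$. The data term is

$$\Phi(x)=\min\Big\{\sum_e\phi_e(F_e):BF=x\Big\}\in[0,\infty].$$

The choice $B=I$ gives separable losses. With $B=D^\top$ or $B=[D^\top,I]$, linear costs give transport norms and quadratic costs give squared $H^{-1}$ norms. Capacities, meaning costs that are $0$ on an interval and $\infty$ outside it, give anisotropic $G$-norm constraints.

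If $B$ has rank $d$ and $\phi_e(x)=x^2$, then $\Phi(x)=x^\top\Sigma x$ with $\Sigma=(BB^\top)^{-1}$. These are the covariances of the walk-summable Gaussian Markov fields on $G$, which include all attractive ones (Boman et al, 2005; Malioutov et al, 2006).

For $\tau>0$ and $\lambda\ge0$ we use the penalty

$$P(w)=\min_{w=u+v}\ \tau\big(\|u\|_0+\|Dv\|_0\big)+\lambda\|v\|_0 .$$

Here $v$ is sparse and piecewise constant, and $u$ consists of spikes. If $\lambda=\tau$, then $P(w)=\tau\|w\|_0$. Given a target $z\in\mathbb R^d$, we want to minimize $\Phi(z-w)+P(w)$.

We call an algorithm *efficient* if it performs polynomially many arithmetic operations and exactly solves polynomially many convex programs of polynomial size, whose only nonlinear terms are the $\phi_e$. The polynomials are in $d$, $N$ and $1/\varepsilon$. Section 2.4 discusses bit complexity.

### 2.2 Localizing the Data Term

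**Notation** The letter $K$ denotes absolute constants. We write $\mathbf 1_i$ for a coordinate vector and $\mathbf 1_C$ for the indicator vector of $C\subseteq V$. The set of edges leaving $C$ is $\partial C$, and $\Gamma(C)$ is the set of their endpoints, so $|\Gamma(C)|\le2|\partial C|$.

Give each arc an *owner* $o(e)$ in its support. The *residual* of a flow $F$ is $z-BF$. Its *load* on $C$ at dilation $\rho\ge1$ is

$$\ell^\rho(F;C)=\big|\{i\in C:(z-BF)_i\ne0\}\big|+\sum_{o(e)\in C}\phi_e(F_e/\rho).$$

The load is additive in $C$ and nonincreasing in $\rho$. We call $F$ *$(\rho,x)$-good* if

$$\ell^\rho(F;C)\le x\,\big(\ell^1(F^*;C)+|\partial C|+1\big)\quad\text{for all flows }F^*\text{ and all }C\subseteq V. \tag{1}$$

To *splice* $F$ into $F'$ on $C$ is to use $F$ on the arcs owned by $C$ and $F'$ on the others. By (N2), the residual of the result agrees with that of $F$ on $C\setminus\Gamma(C)$, and with that of $F'$ outside $C\cup\Gamma(C)$.

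**Lemma 1** *Given flows $F^1,F^2$ of finite load, one minimum cut yields a flow $F$ such that, for all $C$,*
$$\ell^\rho(F;C)\le\min_{j=1,2}\ell^\rho(F^j;C)+2|\partial C|.$$

*Proof.* Let $Z$ minimize $\ell^\rho(F^1;Z)+\ell^\rho(F^2;V\setminus Z)+2|\partial Z|$, and splice $F^1$ into $F^2$ on $Z$. If $n$ edges of $\partial Z$ touch $C$, then

$$\ell^\rho(F;C)\le\ell^\rho(F^1;C\cap Z)+\ell^\rho(F^2;C\setminus Z)+2n .$$

Comparing $Z$ with $Z\cup C$ bounds the right side by $\ell^\rho(F^1;C)+2|\partial C|$. Comparing it with $Z\setminus C$ gives the bound for $F^2$. □

The next lemma lowers a large $x$ by a constant factor at the price of a very small dilation.

**Lemma 2** *Let $\rho,x\ge1$ and $0<\delta\le1/2$. From a $(\rho,x)$-good flow one can compute a $((1+8\delta)\rho,x')$-good flow, where*
$$x'=(3/4+4\delta)\,x+8\log_2(x/\delta)+31 .$$
*The number of operations and convex programs is polynomial in $d$, $N$ and $\log(x/\delta)$.*

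*Proof.* Let $F$ be the given flow. Put $\nu=z-BF$, $R=\operatorname{supp}\nu$, $\ell(C)=\ell^\rho(F;C)$ and $\theta=x/\delta$. In the estimates, $F^*$ and $C$ are arbitrary and $\beta=\ell^1(F^*;C)+|\partial C|+1$. The algorithm does not depend on them.

*Step 1: a supermodular program.* Replace each vertex $i$ by two copies $(i,\sigma)$, $\sigma=\pm1$, with targets $\tilde z_{i,\sigma}=\sigma z_i$. Write each arc as $b_e=a\sigma\mathbf 1_i-a'\sigma'\mathbf 1_j$ with $a,a'\ge0$ and signs $\sigma,\sigma'$. Replace it by the two arcs

$$\tilde b_{e,\pm}=a\,\mathbf 1_{(i,\pm\sigma)}-a'\,\mathbf 1_{(j,\pm\sigma')},$$

both owned by $o(e)$. A flow $F$ lifts to $H_{e,\pm}=\pm F_e$, whose residual at $(i,\sigma)$ is $\sigma(z-BF)_i$. Splicing works as before.

For a flow $H$ on the doubled network and $A\subseteq V$, define

$$h_i=\sum_\sigma\big[(\tilde z-\tilde BH)_{i,\sigma}\big]_+,\qquad
\mu_i(A,H)=\sum_{o(e)=i}\sum_\pm\phi_e(H_{e,\pm}/\rho)+\frac{h_i}{\delta|\nu_i|},$$

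where the last term is omitted for $i\in A$. Here $0/0=0$, and $h/0=\infty$ for $h>0$. Let

$$\Psi(A)=\min_H\sum_i\mu_i(A,H).$$

The lift of $F$ has $\sum_{i\in C}\mu_i\le\ell(C)/\delta$, so $\Psi$ is finite. It is nonincreasing, and $\Psi(V)=0$.

Let $\psi_e$ be the conjugate of $\phi_e(\cdot/\rho)$. The costs are coercive, so each $\psi_e$ is finite near $0$. By Fenchel duality the minimum is attained, and $\Psi(A)$ is the supremum of

$$J(p)=\langle\tilde z,p\rangle-\sum_{e,\pm}\psi_e(\tilde b_{e,\pm}^\top p)$$

over those $p$ with $0\le p_{i,\sigma}\le1/(\delta|\nu_i|)$ that vanish on both copies of $A$.

A convex function of the difference of two variables is submodular, so $J(p\vee p')+J(p\wedge p')\ge J(p)+J(p')$. Therefore

$$\Psi(A\cap A')+\Psi(A\cup A')\ge\Psi(A)+\Psi(A').$$

Equivalently, the *gain* $\Psi(A)-\Psi(A\cup\{i\})$ of a vertex does not increase as $A$ grows.

*Step 2: choosing $A$.* Start from $A=V$ and apply the following moves while possible.

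1. Add a vertex whose gain exceeds $2\theta$.
2. If some set $Z$ has $|A\cap Z|>2|\partial Z|+\ell(Z)/x+1$, replace $A$ by $(A\setminus Z)\cup\Gamma(Z)$.

A set $Z$ as in the second move is found by a minimum cut. That move raises $\Psi$ by at most $\ell(Z)/\delta=\theta\ell(Z)/x$, as one sees by splicing the lift of $F$ into an optimal $H$ on $Z$. Each move thus lowers $\Psi(A)+\theta|A|$ by more than $\theta$, and there are at most $d$ moves. At the end all gains are at most $2\theta$, and (1) gives $|A\cap C|\le3\beta$.

Next run phases with thresholds $\theta,\theta/2,\dots$, ending with the first threshold that is at most $1$. In each phase, add vertices one at a time while some gain exceeds the threshold. There are at most $\log_2\theta+2$ phases.

To analyse them, suppose that all gains at $A$ are at most $t$. Let $S$ consist of $\Gamma(C)$ and the vertices of $C$ where $F^*$ has nonzero residual. Then $|S|\le2\beta$, so $\Psi(A)\le\Psi(A\cup S)+2\beta t$. Splicing the lift of $F^*$ into an arbitrary $H$ on $C$ gives

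$$\Psi(A)\le\sum_{i\notin C}\mu_i(A,H)+2\beta(t+1). \tag{2}$$

Taking $H$ optimal for $A\cup C$ shows that $\Psi(A)-\Psi(A\cup C)\le2\beta(t+1)$.

A phase with threshold $t'>1/2$ starts from a set $A$ whose gains are at most $2t'$. Suppose that it adds $n$ vertices of $C$. Their gains could only be larger if the additions outside $C$ were omitted. Hence

$$nt'\le\Psi(A)-\Psi(A\cup C)\le2\beta(2t'+1),$$

and $n\le8\beta$.

From now on $A$ is the final set, $H$ is optimal for it, and $\mu_i=\mu_i(A,H)$. The preceding count, and (2) with $t=1$, give

$$|A\cap C|\le(19+8\log_2\theta)\beta,\qquad\sum_{i\in C}\mu_i\le4\beta. \tag{3}$$

*Step 3: returning to the original network.* Put $c_e=\max_\pm|H_{e,\pm}|$. For $y\in\mathbb R^d$ let $p_{i,\sigma}=(\sigma y_i)_+$. Then $|\tilde b_{e,+}^\top p|+|\tilde b_{e,-}^\top p|=|b_e^\top y|$, and so

$$\langle z,y\rangle=\langle H,\tilde B^\top p\rangle+\langle\tilde z-\tilde BH,p\rangle\le\sum_ec_e|b_e^\top y|+\sum_ih_i|y_i| .$$

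By separation, $z=BF'+\nu'$ for some $F',\nu'$ with $|F'_e|\le c_e$ and $|\nu'_i|\le h_i$. A linear program finds them. We then have

$$\sum_{o(e)=i}\phi_e(F'_e/\rho)\le\mu_i\quad\text{for all }i,\qquad|\nu'_i|\le\delta\mu_i|\nu_i|\quad\text{for }i\notin A .$$

In particular $\nu'$ vanishes outside $R\cup A$. On the set $Y=\{i\in R\setminus A:\mu_i\le1\}$ it satisfies $|\nu'_i|\le\delta|\nu_i|$.

*Step 4: removing the small residuals.* Let $X=F'-F$ and $g=BX=\nu-\nu'$. On $Y$ we have $g_i\neq0$ and $|\nu'_i|\le2\delta|g_i|$.

Every vector of a subspace is a sum of vectors of minimal support in that subspace, whose nonzero entries agree with it in sign (Rockafellar, 1969). Apply this to $(X,g)$ in the kernel of $[B,-I]$. We obtain, by linear programming, $(X,g)=\sum_l(X^l,g^l)$ with at most $N+d$ terms.

Each $g^l$ has at most two nonzero entries. Indeed, a minimal dependent set of $n$ columns touches at least $n-1$ rows, each at least twice. It therefore has at least $2n-2$ nonzero entries. By (N1), at most two of its columns come from $-I$.

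For distinct $i,j\in Y$, let the weight from $i$ to $j$ be the sum of $|g^l_i|$ over the terms with $g^l_j\ne0$. The total weight from $i$ is at most $|g_i|$. Colour $Y$ with two colours in increasing order, so that at most half of the weight from each vertex to earlier vertices goes to its own colour. Do the same in decreasing order. The pairs of colours divide $Y$ into classes $Y_1,\dots,Y_4$, and each $i$ sends weight at most $|g_i|/2$ into its own class.

Fix a class $Y_j$. For $i\in Y_j$, let $L_i$ be the set of terms with $\operatorname{supp}g^l\cap Y_j=\{i\}$. These sets are disjoint, and $|\sum_{l\in L_i}g^l_i|\ge|g_i|/2$. Define

$$F^j=F'+\sum_{i\in Y_j}\frac{\nu'_i}{\sum_{l\in L_i}g^l_i}\ \sum_{l\in L_i}X^l .$$

The residual of $F^j$ vanishes on $Y_j$ and outside $R\cup A$. Each fraction has modulus at most $4\delta$, so $|F^j_e|\le(1+4\delta)|F'_e|+4\delta|F_e|$. With $\rho'=(1+8\delta)\rho$, convexity and (N3) give

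$$\phi_e(F^j_e/\rho')\le\phi_e(F'_e/\rho)+4\delta\,\phi_e(F_e/\rho).$$

Some class contains a quarter of $Y\cap C$, and $|Y\cap C|\le\ell(C)$. Every vertex of $R\setminus(A\cup Y)$ has $\mu_i>1$. Hence

$$\min_j\ell^{\rho'}(F^j;C)\le(3/4+4\delta)\,\ell(C)+|A\cap C|+2\sum_{i\in C}\mu_i .$$

Combine the four flows by Lemma 1, first in pairs and then together. This adds at most $4|\partial C|\le4\beta$. The claim follows from (1) and (3). □

**Proposition 1** *For every network on $G$, every target $z$ and every $0<\varepsilon\le1$, one can efficiently compute a $(1+\varepsilon,K\log(2/\varepsilon))$-good flow.*

*Proof.* The zero flow is $(1,d)$-good. Let $x_*=K\log(2/\varepsilon)$ with $K$ large. While $x\ge x_*$, apply Lemma 2 with $\delta=\varepsilon/x$. Then

$$x'\le3x/4+35+8\log_2(x^2/\varepsilon)\le7x/8,$$

so we may replace $x$ by $7x/8$. There are $O(\log d)$ rounds. The values of $\delta$ sum to at most $8\varepsilon/x_*$, so the total dilation is at most $\exp(64\varepsilon/x_*)\le1+\varepsilon$. □

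### 2.3 Approximating the Objective

We will apply Proposition 1 to the target $z-c\mathbf 1$ for each candidate value $c$ of a constant piece. The size of a uniform grid of values would depend on the conditioning. The following lemma avoids this.

**Lemma 3** *For $0<\varepsilon\le1$ one can efficiently compute a set $\Lambda\subset\mathbb R$ of polynomial size with the following property. Suppose that $BF=z-c\mathbf 1$ on a nonempty set $U$, and that $\phi_e(F_e)\le d$ for all $e$. Then there are $c'\in\Lambda$ and a flow $H$ with $BH=(c-c')\mathbf 1$ on $U$ and $\sum_e\phi_e(H_e/\varepsilon)\le1$.*

*Proof.* Discard arcs whose cost is finite only at $0$. Rescale the others so that $\{\phi_e\le d\}=[-1,1]$. Let $\eta(U)$ be the largest $\eta$ such that $BH=\eta\mathbf 1$ on $U$ for some $H$ with $\|H\|_\infty\le1$. By duality,

$$\eta(U)=\min\{\|B^\top y\|_1:\operatorname{supp}y\subseteq U,\ \langle\mathbf 1,y\rangle=1\}.$$

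Let $\mathcal L$ be the polyhedron of vectors $g\ge0$ that satisfy $\big||a|g_i-|a'|g_j\big|\le1$ for every arc $a\mathbf 1_i+a'\mathbf 1_j$. It is closed under coordinatewise minima and maxima. Put $t_{ij}=\sup\{g_i:g\in\mathcal L,\ g_j=0\}$. Call the sets $\{j:t_{ij}<t\}$, for $i\in V$ and $t>0$, *test sets*. There are at most $d^2$ of them.

We claim that every nonempty $U$ contains a test set $U'$ with $\eta(U')\le2dN\eta(U)$. Fix $r>\eta(U)$, and take $y$ supported in $U$ with $\|B^\top y\|_1\le1$ and $\langle\mathbf 1,y\rangle=1/r$. Then $|y|\in\mathcal L$. For $y_i\ne0$, the test set $U_i=\{j:t_{ij}<|y_i|\}$ therefore lies in $\operatorname{supp}y$.

For each $j\notin U_i$, some member of $\mathcal L$ vanishes at $j$ and is at least $|y_i|$ at $i$. Let $g^i$ be the minimum of these members and $|y|$. It is supported in $U_i$ and equals $|y_i|$ at $i$. Put $g^i=0$ if $y_i=0$.

Let $\bar g^l=\max_{i\le l}g^i$, and let $y^l$ be the coordinatewise median of $-\bar g^l$, $y$ and $\bar g^l$. Thus $y^0=0$ and $y^d=y$. The median commutes with scalar multiplication and is 1-Lipschitz in the maximum norm, so $\|B^\top y^l\|_\infty\le1$. Each nonzero difference $y^l-y^{l-1}$ is supported in $U_l$ and satisfies $\|B^\top(y^l-y^{l-1})\|_1\le2N$. One of them has coordinate sum at least $1/(dr)$. For that $l$ we get $\eta(U_l)\le2dNr$. Letting $r$ decrease to $\eta(U)$ proves the claim.

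For a test set $U'$, consider the values $c$ such that $BF=z-c\mathbf 1$ on $U'$ for some $F$ with $\|F\|_\infty\le1$. They form an interval of length at most $2\eta(U')$, or the empty set. Divide each such interval into $\lceil4d^2N^2/\varepsilon\rceil$ equal parts, and let $\Lambda$ contain all their endpoints.

Given $U$ and $c$ as in the statement, the claim provides $c'\in\Lambda$ with $|c-c'|\le\varepsilon\eta(U)/(dN)$. We can therefore choose $H$ with $\|H\|_\infty\le\varepsilon/(dN)$. Convexity gives $\phi_e(H_e/\varepsilon)\le1/N$. □

**Theorem 1** *For every network on $G$, every $z\in\mathbb R^d$ and every $0<\varepsilon\le1$, one can efficiently compute $\hat w$ such that*

$$\Phi\Big(\frac{z-\hat w}{1+\varepsilon}\Big)+P(\hat w)\le K\log(2/\varepsilon)\,\big(\Phi(z-w)+P(w)\big)\quad\text{for all }w\in\mathbb R^d. \tag{4}$$

*Proof.* Divide the objective by $\tau$, so that $\tau=1$. Put $\varepsilon'=\varepsilon/3$, which ensures $(1+\varepsilon')^2\le1+\varepsilon$. Take $\Lambda$ from Lemma 3 with parameter $\varepsilon'$, and add $0$ to it.

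For each $c\in\Lambda$, apply Proposition 1 with target $z-c\mathbf 1$, costs $\phi_e(\cdot/(1+\varepsilon'))$ and parameter $\varepsilon'$. Let $F^c$ be the resulting flow. Let $\ell_i(c)$ be its load at $i$ for this target and the original costs, at dilation $1+\varepsilon$. Consider

$$E(v)=\sum_i\ell_i(v_i)+\lambda\|v\|_0+3\|Dv\|_0,\qquad v\in\Lambda^V .$$

This is a labelling problem with nonnegative vertex costs and the uniform metric on labels. Such problems have a polynomial-time 2-approximation (Kleinberg and Tardos, 2002). Let $\hat v$ be its output.

On the arcs owned by $i$, set $\hat F=F^{\hat v_i}$, and put $\hat w=z-B\hat F$. The vector $\hat w-\hat v$ can be nonzero at $i$ only if $i$ is an endpoint of a jump of $\hat v$, or $F^{\hat v_i}$ has nonzero residual at $i$. Hence the left side of (4) is at most $E(\hat v)$.

Now fix $w$, with an optimal decomposition $u+v$, an optimal flow $F^*$ for $z-w$, and objective value $O$. We may assume $O\le d$, since $w=z$ achieves this.

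Let $C$ be a level set of $v$ with value $c$, and put $U=C\setminus\operatorname{supp}u$. Then $BF^*=z-c\mathbf 1$ on $U$. If $c=0$ or $U=\emptyset$, put $c'=0$ and $H=0$. Otherwise take $c'$ and $H$ from Lemma 3. The flow $F^*+H$ meets the target $z-c'\mathbf 1$ on $U$, and

$$\phi_e\Big(\frac{F^*_e+H_e}{1+\varepsilon'}\Big)\le\phi_e(F^*_e)+\phi_e(H_e/\varepsilon').$$

Using it as the competitor in (1) gives

$$\sum_{i\in C}\ell_i(c')\le K\log(2/\varepsilon)\Big(|C\setminus U|+\sum_{o(e)\in C}\phi_e(F^*_e)+|\partial C|+2\Big).$$

Replacing each $c$ by $c'$ creates no new jumps or nonzeros. Since $G$ is connected, $v$ has at most $\|Dv\|_0+1$ level sets. Summing over them gives $\min E\le K\log(2/\varepsilon)(O+1)$, which proves (4) when $O\ge1$.

If $O<1$, then $u=0$ and $v$ is constant. To cover this case, the algorithm also tries the zero vector and the constant vector minimizing $\Phi(z-c\mathbf 1)$, and returns the best of the three candidates. □

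**Corollary 1** *For every network on $G$, the following can be done efficiently.*

*(a) If $q\ge1$ and $\phi_e(ax)\le a^q\phi_e(x)$ for all $e$, $x$ and $a\ge1$, minimize $\Phi(z-w)+P(w)$ within a factor $K\log(2q)$.*

*(b) Achieve (4) and (a) for the penalty $\lambda\|w\|_0+\tau\|Dw\|_0$, with a further factor $\Delta+1$.*

*(c) Let $1\le q\le\infty$, $1\le s\le k$ and $\|x\|_{B,q}=\min\{\|F\|_q:BF=x\}$. Suppose we are given $r>0$ such that some $w$ has $\|w\|_0\le k$, $\|Dw\|_0\le s$ and $\|z-w\|_{B,q}\le r$. Find $\hat w$ with*
$$\|\hat w\|_0\le Kk,\qquad\|D\hat w\|_0\le K\Delta s,\qquad\|z-\hat w\|_{B,q}\le Kr .$$

*Proof.* For (a), take $\varepsilon=1/q$ and use $(1+1/q)^q\le e$. For (b), replace $\tau$ in $P$ by $\lambda+\Delta\tau$. Since $\|Dw\|_0\le\Delta\|w\|_0$, the result lies between the stated penalty and $\Delta+1$ times it. For (c), take $\varepsilon=1$, $\tau=1/s$, $\lambda=1/k$ and $\phi_e(x)=|x/r|^q$, or capacity $r$ if $q=\infty$. The optimal value is then at most $3$. □

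Theorem 1 also applies to simultaneous source location on undirected graphs, by taking $B=D^\top$, capacity costs and $\lambda=\tau$. If $t$ sources can serve all demands, it finds $K\log(2/\varepsilon)\,t$ sources that serve them with the capacities multiplied by $1+\varepsilon$.

Neither the logarithm nor the hypotheses on the network can be removed.

**Theorem 2** *Assume P ≠ NP.*

*(a) There is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, no polynomial-time algorithm achieves (4) with factor $c\log(1/\varepsilon)$. For every sufficiently large fixed integer $q$, none achieves ratio $c\log q$ in Corollary 1(a).*

*(b) No polynomial-time algorithm achieves (4) with any constant dilation and any constant factor if (N2) is dropped, if (N3) is dropped, or if arcs may have three nonzero entries at pairwise adjacent vertices.*

Appendix A contains the reductions.

### 2.4 Optimization

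For rational data and piecewise linear costs, including capacities, every program above is a linear program. To obtain polynomial time in the bit model, we must keep the numbers from growing over the rounds of Proposition 1.

Discard arcs that can carry no flow, and fix rational $a_e>0$ of polynomial length with $\phi_e(a_e)\le1/N$. After each round, round $|F_e|$ up to a multiple of $\delta a_e$. Then replace $F$ by a vertex of the polytope of flows that obey these bounds and whose residual vanishes wherever that of $F$ does.

By convexity this costs a further dilation $1+\delta$ and adds at most $1$ to each load. Both losses are absorbed by enlarging $x_*$. The rounded bounds have polynomial length, because (1) with $F^*=0$ bounds the total load. The new flow therefore has polynomial length too.

## 3 Convex Relaxation for Correlated Variables

We now return to convex penalties. Let $B$ have rank $d$ and satisfy (N1) and (N2). Put $\Sigma=(BB^\top)^{-1}$, so that $\|w\|_\Sigma=(w^\top\Sigma w)^{1/2}=\|w\|_{B,2}$.

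### 3.1 Derivation of the Norm

For $1\le s\le k\le d$ define

$$\bar C^{\,\Sigma}_{k,s}=\big\{\mathbb EW:\ \mathbb E\|W\|_\Sigma^2\le1,\ \mathbb E\|W\|_0\le k,\ \mathbb E\|DW\|_0\le s\big\},$$

where $W$ ranges over finitely supported random vectors. The unit ball of Belilovsky et al (2015) is obtained when $\Sigma=I$ and the three constraints hold surely. Our result concerns the version in expectation.

Put $\gamma=s/k$ and $t_0=\big((1+m+2d)\max_i(BB^\top)_{ii}\big)^{-1/2}$. Let $T=\{t_0,2t_0,4t_0,\dots\}$, ending with the first value that is at least $\|\mathbf 1\|_\Sigma$.

For $t\in T$, apply Proposition 1 with target $\mathbf 1$, costs $(x/t)^2$ and $\varepsilon=1$. Let $F^t$ be the flow and $n^t_i$ its load at $i$ without dilation. Removing the dilation costs at most a factor $4$, so $F^t$ is $(1,K)$-good. Define the linear map

$$M_tf=t^{-1}\sum_ef_{o(e)}F^t_e\,b_e .$$

With $p_{ij}$ ranging over vectors supported in $\{i,j\}$, set

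$$\omega(w)=\min\Big\{\sum_{i<j}\|p_{ij}\|_\Sigma+\sum_{t\in T}\Big(\|Df^t\|_1+\sum_i(\gamma+n^t_i)|f^t_i|\Big):\ w=\sum_{i<j}p_{ij}+\sum_{t\in T}M_tf^t\Big\}.$$

Our norm is $\Omega(w)=\|w\|_\Sigma+\omega(w)/\sqrt s$. It combines pairs of variables with one weighted fused lasso per scale. It is given by a second-order cone program of size polynomial in $d$ and the logarithm of the condition number of $\Sigma$.

### 3.2 Approximating the Norm

**Theorem 3** *For $\Sigma$, $k$ and $s$ as above,*
$$K^{-1}\,\bar C^{\,\Sigma}_{k,s}\ \subseteq\ \{w:\Omega(w)\le1\}\ \subseteq\ \sqrt{1+3\Delta}\ \bar C^{\,\Sigma}_{k,s}.$$

*Proof.* Let $\kappa$ be the penalty $P$ with $\tau=1$ and $\lambda=\gamma$. It is subadditive, and $\kappa(w)\ge1$ for $w\ne0$. Write $n^t(C)=\sum_{i\in C}n^t_i$. Restricting $F^t$ to the arcs owned by $C$ gives

$$\|M_t\mathbf 1_C\|_\Sigma^2\le n^t(C),\qquad\|tM_t\mathbf 1_C-\mathbf 1_C\|_0\le n^t(C)+2|\partial C|. \tag{5}$$

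For the first inclusion we prove

$$\omega(w)\le K\sqrt{\kappa(w)}\,\|w\|_\Sigma. \tag{6}$$

This is an analogue, for piecewise constant vectors, of the $\ell_1$-representations of Kelner et al (2023).

Suppose first that $w$ is supported on $S$. A positive definite matrix is a sum of terms $aa^\top$ with $\|a\|_0\le2$ exactly when a positive diagonal congruence makes it diagonally dominant (Boman et al, 2005). Schur complements preserve diagonal dominance. Hence $(\Sigma_{SS})^{-1}=\sum_la_la_l^\top$ with $\|a_l\|_0\le2$, and $w=\sum_la_l(a_l^\top\Sigma w)$. We have $\sum_l(a_l^\top\Sigma w)^2=\|w\|_\Sigma^2$. We also have $\sum_l\|a_l\|_\Sigma^2=|S|$, the trace identity behind the resistance theorem of Foster (1949). By Cauchy–Schwarz,

$$\omega(w)\le\sqrt{\|w\|_0}\,\|w\|_\Sigma. \tag{7}$$

For general $w\ne0$, take a decomposition $u+v$ attaining $\kappa(w)$, and a flow $F^*$ with $BF^*=w$ and $\|F^*\|_2=\|w\|_\Sigma$. For a level set $C$ of $v$ with value $c\ne0$, put

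$$\beta_C=1+|\partial C|+|C\cap\operatorname{supp}u|+\gamma|C|,\qquad E_C=\Big(\sum_{o(e)\in C}(F^*_e)^2\Big)^{1/2}.$$

Then $\sum_C\beta_C\le4\kappa(w)$ and $\sum_CE_C^2\le\|w\|_\Sigma^2$.

Discard the sets $C$ contained in $\Gamma(C)\cup\operatorname{supp}u$. These have $|C|\le\beta_C$. Every remaining set has a vertex $i$ with $(BF^*)_i=c$ whose arcs are all owned by $C$. Thus $c^2\le E_C^2(BB^\top)_{ii}$, and the number $t^*=E_C/(|c|\sqrt{\beta_C})$ is at least $t_0$.

Let $t_C$ be the largest element of $T$ not exceeding $t^*$. Then $n^{t_C}(C)\le K\beta_C$. If $t_C>t^*/2$, this follows from (1) with competitor $F^*/c$. Otherwise $t_C\ge\|\mathbf 1\|_\Sigma$, and it follows with the minimum-norm flow for $\mathbf 1$ as competitor.

Set $w'=\sum_Cc\,t_CM_{t_C}\mathbf 1_C$, summing over the remaining sets. Their flows use disjoint arcs, so

$$\|w'\|_\Sigma^2\le\sum_Cc^2t_C^2\,n^{t_C}(C)\le K\|w\|_\Sigma^2,\qquad
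\omega(w')\le K\sum_CE_C\sqrt{\beta_C}\le K\sqrt{\kappa(w)}\,\|w\|_\Sigma .$$

By (5), $w-w'$ has at most $K\kappa(w)$ nonzero entries. Applying (7) to it proves (6).

An admissible random vector $W$ has $\mathbb E\kappa(W)\le2s$. Convexity, (6) and Cauchy–Schwarz therefore give $\Omega(\mathbb EW)\le K$, which is the first inclusion.

For the second inclusion we use Maurey's sampling argument (Pisier, 1981). Let $\Omega(w)\le1$. In an optimal representation of $w$, split the positive and negative parts of each $f^t$ into superlevel sets. This gives $w=\sum_l\alpha_la_l$ with $\alpha_l>0$ and $\sum_l\alpha_lr_l\le\sqrt s$. Here $a_l$ is either a unit vector supported on a pair, with $r_l=1$, or a vector $\pm M_t\mathbf 1_C$, with $r_l=|\partial C|+\gamma|C|+n^t(C)$. In both cases $\|a_l\|_\Sigma^2\le r_l$ and $\kappa(a_l)\le3r_l$, the second case following from (5).

Keep term $l$ independently with probability $\pi_l=\min\{1,\alpha_l\sqrt s/(3\Delta)\}$, and divide it by $\pi_l$ when it is kept. The sum $W$ satisfies

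$$\mathbb EW=w,\qquad\mathbb E\kappa(W)\le s/\Delta,\qquad
\mathbb E\|W\|_\Sigma^2\le1+\sum_{\pi_l<1}\alpha_l^2r_l/\pi_l\le1+3\Delta .$$

Finally, $\|DW\|_0\le\Delta\kappa(W)$ and $\|W\|_0\le\kappa(W)/\gamma$. Thus $W/\sqrt{1+3\Delta}$ is admissible. □

## 4 Conclusions

A symmetric flow data term can be replaced by a separable one at a cost proportional to the boundaries of the pieces, and the Potts penalty already pays for those boundaries. This gives approximation guarantees with no dependence on conditioning, with a trade-off between dilation and ratio that is optimal up to constants unless P = NP. For walk-summable covariances on the graph, it also gives a convex penalty that accounts for support, jumps and correlation together.

The constants are large, and we make no claim about practical performance. The convex relaxation is established only for quadratic costs and for budgets in expectation. Its extension to the other flow norms remains open.

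## A Proof of Theorem 2

*Proof.* (a) For large fixed $L$, minimum dominating set on graphs of maximum degree $L-1$ is NP-hard to approximate within $\ln L-O(\ln\ln L)$ (Chlebík and Chlebíková, 2008). Take such a graph, with $n$ vertices and domination number $t\ge n/L$.

Create vertices $a_i$ and $s_i$ for each $i$, and an arc $\mathbf 1_{a_i}-\mathbf 1_{s_j}$ whenever $j$ equals or neighbours $i$. Let $G$ be complete and $\lambda=\tau=1$, so that $P(w)=\|w\|_0$. Put $z=\sum_i\mathbf 1_{a_i}-B\mathbf 1/2$. Writing $X=F+\mathbf 1/2$, the residual of a flow $F$ is $w=\sum_i\mathbf 1_{a_i}-BX$. A minimum dominating set gives $X\in\{0,1\}^N$ with $\|w\|_0\le t$.

Conversely, given any flow, call an arc *overloaded* if $|2F_e|>1+L^{-2}$. Mark $j$ if $w$ is nonzero at $a_j$ or $s_j$, or if an arc at $s_j$ is overloaded.

The marked vertices dominate. If $j$ is unmarked, the values of $X$ at $s_j$ sum to zero and are at least $-L^{-2}/2$, so each is at most $1/(2L)$. If $i$ and all its neighbours were unmarked, the values of $X$ at $a_i$ would sum to at most $1/2$, whereas they must sum to $1$.

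For the first claim, take capacities $1/2$ and $L=\lfloor\varepsilon^{-1/2}\rfloor$. The optimum is at most $t$, and a flow that is feasible after dilation has no overloaded arc. An output $\hat w$ therefore gives a dominating set of size at most $\|\hat w\|_0$.

For the second, take $\phi_e(x)=|2x|^q/L^2$ and $L=\lfloor q^{1/4}\rfloor$. The optimum is at most $t+n/L\le2t$. By Bernoulli's inequality each overloaded arc costs at least $1$. An output and a nearly optimal flow for it thus give a dominating set of size at most twice its objective value.

(b) For every constant $c$, it is NP-hard to distinguish set systems with an exact cover by at most $t$ sets from those with no cover by fewer than $ct$ sets (Bellare et al, 1993; Arora et al, 1997). We may assume that every element lies in some set. In each construction below $\tau=1$, and an exact cover gives objective at most $2t$. Any $w$ with finite data term, at any dilation, gives a cover of size at most $P(w)$. This proves the claim.

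*Without (N2).* Let $G$ be a path with one block for each set $S$. The block has a vertex $(S,j)$ for each $j\in S$ and is preceded by a separator that has no arcs. Join all copies of each element by ordinary arcs of capacity $1$. Let $z$ be $1$ on one copy of each element and $0$ elsewhere, and let $\lambda=0$.

The indicator of the blocks of an exact cover has at most $2t$ jumps. Conversely, a finite data term forces $w$ to vanish on the separators and to sum to $1$ over the copies of each element. The blocks on which $w$ is not identically zero therefore form a cover. Each of them, together with its separator, contains a spike or a jump.

*Without (N3).* Take a vertex for each element and each set, and an arc $\mathbf 1_j-\mathbf 1_S$ for $j\in S$, with its flow restricted to $[0,1]$. Let $G$ be complete, $\lambda=1$ and $z=\sum_j\mathbf 1_j$. Flow can enter only sets in $\operatorname{supp}w$. So every element lies in $\operatorname{supp}w$ or belongs to a set that does.

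*Three nonzero entries.* Order the elements of each set as $j_1,j_2,\dots$, and take a vertex for each element and each prefix $S_l=\{j_1,\dots,j_l\}$, identifying $S_1$ with $j_1$. Use the columns $\mathbf 1_{S_l}-\mathbf 1_{S_{l-1}}-\mathbf 1_{j_l}$, whose three terms are coordinate vectors, with capacity $1$. Again let $G$ be complete, $\lambda=1$ and $z=\sum_j\mathbf 1_j$.

Summing the columns along the sets of an exact cover gives a feasible $w$ with at most $t$ nonzeros. Conversely, the linear map sending each vertex to the indicator of its elements annihilates all columns. If $z-w$ lies in the range of $B$, the prefixes and elements in $\operatorname{supp}w$ must therefore cover every element. □
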